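\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{The Worst-Case Size of a Balanced Swarm with Unit Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: In this paper we determine how large a swarm of
$N$ agents can remain when the attraction is linear with gain $a$, the
repulsion is bounded by $b$, and the coupling matrix is fixed, connected,
balanced and has entries $0$ or $1$. In every dimension, the worst ultimate
diameter over all such matrices and interaction functions is
$(1+o(1))\,bN^3/(72a)$. The upper bound holds for every solution. The lower
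bound comes from an explicit equilibrium in which two self-propelled groups
stretch a chain of agents; its repulsion function depends on $N$. For each
fixed Gaussian attraction/repulsion function, we show that the worst ultimate
diameter is still of order $N^3$.

\section{Introduction}

A group of animals or robots can stay together without a leader if its members
attract one another from afar and repel one another at close range. For such a
group one wants to know both that its size stays bounded and what that size
is. The second question is harder when the interactions are nonreciprocal,
because the forces inside a subgroup need not cancel and the motion need not
come to rest.

Gazi and Passino \cite{GP1,GP2} showed that an isotropic swarm with linear
attraction and bounded repulsion ends up in a ball whose radius is bounded
independently of the number $N$ of agents. Chu, Wang and Chen \cite{CWC}
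treated reciprocal and detailed-balance couplings, and observed oscillations
for more general ones. The Peking University swarm group \cite{PKU} proved
cohesion for all connected balanced couplings, with a size bound proportional
to the total weight divided by a spectral gap. Further upper bounds were given
for foraging swarms \cite{Wang} and for general directed topologies \cite{Li}.
We know of no earlier work that determines the worst-case size of a balanced
swarm, even in order of magnitude. Here we do so for unit weights, including
the leading constant of the diameter. In the size measure of \cite{PKU}, the
correct order turns out to be $N^{7/2}$, whereas the bound of \cite{PKU} can be
of order $N^4$.

We use several ideas from elsewhere. Asymmetric interactions are known to
propel a formation \cite{Mou,GJC}. Our estimate of the propulsive force is a
variant of the feedback arc set bound of Huang, Ma, Shapira, Sudakov and Yuster
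\cite{HMSSY}, and our example uses their extremal circulant digraphs. Dense
graphs attached to long paths are the extremal examples for undirected random
walks \cite{BW,ACTT}. For Eulerian digraphs, Boczkowski, Peres and Sousi
\cite{BPS} proved a mixing bound of cubic order, without a sharp constant.
Weighted sums of sorted states were used for balanced consensus by Hendrickx
and Tsitsiklis \cite{HT}. Our main new tool is a Lyapunov function of this kind
whose weights depend on the sizes of the highly connected parts of the network.
It gives the sharp constant even though the network is directed and the forces
vary in time.

Section 2 describes the model. Section 3 gives the example and the matching
upper bound. Section 4 treats the Gaussian function, Section 5 works out two
numerical cases, and Section 6 concludes.

\section{Balanced Swarms}

The position $x^i\in\mathbb R^n$ of agent $i$ obeys
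\begin{equation}\label{model}
\dot x^i=\sum_{j=1}^N w_{ij}f(x^i-x^j),\qquad i=1,\dots,N .
\end{equation}

\begin{assumption}
The matrix $W=[w_{ij}]$ has entries in $\{0,1\}$ and zero diagonal, $W+W^T$ is
irreducible, and $\sum_jw_{ij}=\sum_jw_{ji}$ for every $i$.
\end{assumption}

\begin{assumption}
The function $f$ is locally Lipschitz and, with constants $a,b>0$,
\[
f(y)=-y\,[a-f_r(\|y\|)],\qquad 0\le f_r(s)\le b/s .
\]
\end{assumption}

We call $(i,j)$ an \emph{arc}, and say that $i$ \emph{reacts to} $j$, if
$w_{ij}=1$. For a set $T$ of agents, $\partial T$ is the set of arcs with
exactly one end in $T$. By balance, half of them point each way. Hence
$|\partial T|\ge2$ for nonempty proper $T$, and the network is strongly
connected. The Laplacian is given by $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$. The matrix
$W^T$ also satisfies Assumption 1, and its Laplacian is $L^T$.

Solutions exist for all $t\ge0$. Define the \emph{ultimate diameter}
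\[
D(W,f)=\sup_{x(0)}\ \limsup_{t\to\infty}\ \max_{i,j}\|x^i(t)-x^j(t)\| .
\]
Measuring length in units of $b/a$ and time in units of $1/a$ reduces the model
to $a=b=1$. We do this in the proofs of Section 3.

\begin{remark}
Let $\bar x$ be the swarm center, $M=\sum_{i,j}w_{ij}$, and $\lambda_2$ the
second smallest eigenvalue of $L+L^T$. The estimate of \cite{PKU}, which allows
any nonnegative balanced weights, is
\begin{equation}\label{old}
\rho:=\limsup_{t\to\infty}\Big(\sum_i\|x^i-\bar x\|^2\Big)^{1/2}
\le\frac{4bM}{a\lambda_2}.
\end{equation}
\end{remark}

\section{Main Results}

We begin with the example. Two groups of about $N/3$ agents propel themselves
in opposite directions, and the other agents form a chain between them.

\begin{theorem}\label{lower}
Let $N\ge18$, $n\ge1$ and $a,b>0$. There are a matrix $W$ and a function $f$
satisfying Assumptions 1 and 2, with $f_r$ smooth, nonincreasing and compactly
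supported, such that \eqref{model} has a collinear equilibrium with distinct
positions and diameter at least
\[
\frac ba\cdot\frac{(N-11)^3}{72}.
\]
Every solution that starts on the same line and sufficiently near this
equilibrium converges exponentially to a translate of it.
\end{theorem}

\begin{proof}
Lines are invariant, so we may take $n=1$. Put $k=\lfloor N/6\rfloor\ge3$. A
\emph{motor} consists of agents $1,\dots,2k$, where $i$ reacts to
$i-1,\dots,i-(k-1)$ modulo $2k$. Let $L_0$ be its Laplacian. Join the other
$N-4k$ agents in a path with arcs in both directions, and call the ends of the
path \emph{hubs}. Take two motors, and join each hub in both directions to all
agents of one motor. Then Assumption 1 holds.

Call a motor arc $(i,j)$ \emph{short} if $j<i$ as integers in $\{1,\dots,2k\}$.
We will arrange repulsion $1$ on the short arcs and $0$ on all other arcs.
Agent $i$ then feels the total repulsion $R_i=\min(i-1,k-1)$. Accordingly,
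define the positions $\xi_i$ relative to the hub by $(I+L_0)\xi=R$. Summing
these equations gives
\[
\sum_i\xi_i=\sum_iR_i=\tfrac32k(k-1)=:F .
\]
We claim that the short arcs have length less than $\tau=k/(2k+2)$, and the
other motor arcs have length greater than $\tau$.

With indices modulo $2k$, put $\sigma_i=\xi_{i+1}-\xi_i+\delta_{i0}$, and let
$\delta_0$ be the vector with entries $\delta_{i0}$. Since
$R_{i+1}-R_i=-(L_0\delta_0)_i$, we have $(I+L_0)\sigma=\delta_0$. The matrix
$(I+L_0)^{-1}=\int_0^\infty e^{-t}e^{-tL_0}dt$ is positive and doubly
stochastic. Thus $\sigma_i>0$ and $\sum_i\sigma_i=1$, so that
$\xi_1<\dots<\xi_{2k}<\xi_1+1$. Let
\[
A_i=\sum_{d=1}^{k-1}\sigma_{i-d},\qquad Z_i=2(A_i+\sigma_i)-1 .
\]
Then $Z_{i+k}=-Z_i$. The equation for $\sigma$ reads
$k\sigma_i=A_i+\delta_{i0}$, whence
\[
\sigma_i=\frac{(1+Z_i)/2+\delta_{i0}}{k+1},\qquad
A_i=\tau(1+Z_i)-\frac{\delta_{i0}}{k+1}.
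\]
From $Z_i-Z_{i-1}=2(\sigma_i-\sigma_{i-k})$ we obtain
\[
(k-1)Z_i=(k+1)Z_{i-1}\quad(1\le i<k),\qquad (k-1)Z_0+(k+1)Z_{k-1}=2 .
\]
Hence $0<Z_0<\dots<Z_{k-1}<2/(k+1)$. It follows that $A_i<\tau$ for
$k\le i\le2k$, and $A_i<\tau+1/(k+1)=1-\tau$ for $1\le i<k$. A short arc
$(i,j)$ has length at most $A_{\max(i,k)}$. Any other motor arc $(i,j)$ has
$i<k$ and length at least $1-A_i$. This proves the claim. The arcs at the hub
are also longer than $\tau$, since $\xi_i>F/(2k)-1\ge1/2$.

Choose a smooth nonincreasing $f_r$ with $f_r(s)\le1/s$ that is constant near
$0$, equals $1/s$ near all lengths of short arcs, and vanishes for $s\ge\tau$.
Place the path with spacing $F$. Place one motor at the offsets $\xi_i$ from
the right hub, and the other at the offsets $-\xi_i$ from the left hub. The
motor agents are at rest by the definition of $\xi$. Each path agent, including
each hub, is pulled with force $F$ in both directions. So this is an
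equilibrium, and its diameter exceeds
\[
F\,(N-4k-1)\ge3(k-1)^3\ge(N-11)^3/72 .
\]
Near this equilibrium $x^*$ all repulsive forces are constant, so \eqref{model}
is exactly $\dot x=-L(x-x^*)$. The matrix $e^{-tL}$ is stochastic and converges
exponentially to the averaging matrix, which gives the last assertion.
\end{proof}

\begin{remark}
The example needs nonreciprocity. If $W$ is symmetric, no projection of an
equilibrium onto a line has a gap longer than $b/a$: the forces within one side
would cancel, and all forces across the gap would attract. Such an equilibrium
therefore has diameter at most $(N-1)b/a$; compare \cite{Chen}.
\end{remark}

\begin{remark}
A bound in terms of $N$ needs a restriction on the weights. If the path arcs
are given weight $\varepsilon<1$, the spacing $F/\varepsilon$ again yields an
equilibrium. For fixed $N$ we then have $M/\lambda_2=O(1/\varepsilon)$. So for
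general weights the linear dependence on $M/\lambda_2$ in \eqref{old} cannot be
improved.
\end{remark}

One might hope to stretch a swarm further with more motors, with one-way loops,
or with oscillating forces. To leading order this is impossible.

\begin{theorem}\label{upper}
Under Assumptions 1 and 2, in every dimension,
\[
D(W,f)\le\frac ba\Big(\frac{N^3}{72}+7N^{8/3}\Big).
\]
\end{theorem}

The constant arises as $\frac38\cdot\frac1{27}$. The first factor bounds the
force that a group can exert. The second comes from the following inequality,
which we prove after the theorem.

\begin{lemma}\label{ineq}
Let $\alpha_1\ge\dots\ge\alpha_p>0$ and $\gamma=1-\sum_k\alpha_k>0$. Put
$\mu_k=\gamma+\sum_{l\ge k}\alpha_l$, and define $\theta_p,\dots,\theta_1$ by
$\mu_k\theta_k=\gamma+\sum_{l>k}\alpha_l\theta_l$. Then
\[
S:=\frac12\sum_{k=1}^p\theta_k\alpha_k
\Big(\alpha_k\mu_{k+1}+\sum_{l>k}\alpha_l^2\Big)\le\frac1{27}.
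\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
For $u\in\mathbb R^N$ write $\osc u=\max_iu_i-\min_iu_i$ and
$\TV(u)=\sum_{i,j}w_{ij}|u_i-u_j|$.

\smallskip\noindent\emph{Step 1: Projection.}
Let $y_i$ be the component of $x^i$ along a fixed unit vector. Then
$\dot y=-Ly+R(t)$, where
\[
R_i=\sum_jw_{ij}r_{ij},\qquad r_{ij}=(y_i-y_j)f_r(\|x^i-x^j\|).
\]
We have $r_{ji}=-r_{ij}$, and $0\le r_{ij}\le1$ when $y_i\ge y_j$. Fix two
agents $i_0,j_0$. Let $v(0)$ have entry $1$ at $i_0$, entry $-1$ at $j_0$ and
zeros elsewhere, and put $v(t)=e^{-tL^T}v(0)$. Then
\begin{equation}\label{duhamel}
y_{i_0}(t_1)-y_{j_0}(t_1)=\langle v(t_1),y(0)\rangle
+\int_0^{t_1}\langle v(t),R(t_1-t)\rangle\,dt .
\end{equation}
The entries of $v$ sum to zero and $v(t)\to0$, so the first term tends to zero
uniformly in the unit vector. It suffices to bound the integral by
$N^3/72+7N^{8/3}$.

\smallskip\noindent\emph{Step 2: The force of a group.}
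At any time, every set $C$ of $m$ agents satisfies
\begin{equation}\label{thrust}
\Big|\sum_{i\in C}R_i\Big|\le\tfrac38m^2+|\partial C| .
\end{equation}
Number the agents of $C$ from $1$ to $m$ in increasing order of $y_i$. Put
$\psi_i=i/m$ on $C$ and $\psi_i=0$ elsewhere. Balance gives
$\sum_{i,j}w_{ij}(\psi_i-\psi_j)=0$, so
\[
\sum_{i\in C}R_i=\sum_{i,j}w_{ij}\big(1_C(i)\,r_{ij}-\psi_i+\psi_j\big).
\]
An arc of $\partial C$ contributes at most $1$. A pair in $C$ with $i-j=d>0$
contributes $(w_{ij}-w_{ji})(r_{ij}-d/m)\le\max(d,m-d)/m$. The pairs thus
contribute at most
\[
\sum_{d=1}^{m-1}\frac{m-d}m\max(d,m-d)
=\frac12\sum_{d=1}^{m-1}\max(d,m-d)\le\frac38m^2 .
\]
Reversing the unit vector completes the proof of \eqref{thrust}. For $m=1$ the
term $\frac38m^2$ can be omitted, as there are no pairs.

\smallskip\noindent\emph{Step 3: A family of Lyapunov functions.}
Suppose that $u\ge\lambda$ on $T$ and $u\le\lambda$ outside $T$. By balance,
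\begin{equation}\label{flux}
J_T:=\sum_{i\in T}(Lu)_i
=\sum_{i,j}w_{ij}\big(1_T(j)-1_T(i)\big)(u_j-\lambda)
=\sum_{(i,j)\in\partial T}|u_j-\lambda| .
\end{equation}
Half of these arcs have $j\in T$. So for nonempty proper $T$,
\begin{equation}\label{gap}
J_T\ge\tfrac12|\partial T|\,\big(\min_Tu-\max_{T^c}u\big).
\end{equation}

Take any partition of the agents into parts $C_k$ of sizes $m_k$, and let $\Pi$
be the orthogonal projection that averages over each part. Let $u(t)$ be
constant on each part, with value $\hat u_k(t)$ on $C_k$, and satisfy
\begin{equation}\label{contracted}
\dot u=-\Pi Lu .
\end{equation}
For numbers $g_{kl}=g_{lk}\ge0$ define
\[
\Phi(u)=\sum_{k<l}g_{kl}m_km_l|\hat u_k-\hat u_l|,\qquad
\Gamma_{kl}=g_{kl}(m_k+m_l)-\sum_{q\ne k,l}m_q|g_{kq}-g_{lq}| .
\]
Since $u$ is analytic in $t$, the time axis splits into a locally finite family
of intervals, on each of which one ordering
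$\hat u_{k_1}\ge\hat u_{k_2}\ge\cdots$ is valid. On such an interval
$\Phi=\sum_km_k\phi_k\hat u_k$, where
\[
\phi_k=\sum_{l\text{ after }k}g_{kl}m_l-\sum_{l\text{ before }k}g_{kl}m_l,
\qquad\text{so that}\quad
\phi_{k_s}-\phi_{k_{s+1}}\ge\Gamma_{k_sk_{s+1}} .
\]
Put $T_s=C_{k_1}\cup\dots\cup C_{k_s}$. Summation by parts and $J_{T_s}\ge0$
give
\begin{equation}\label{decay}
-\dot\Phi=\sum_s(\phi_{k_s}-\phi_{k_{s+1}})J_{T_s}
\ge\sum_s\Gamma_{k_sk_{s+1}}J_{T_s}.
\end{equation}
Together with \eqref{gap}, this shows that
\begin{equation}\label{osc}
\int_0^\infty\osc u\,dt\le\Phi(u(0))\qquad
\text{if }\Gamma_{kl}\ge1\text{ for all }k\ne l .
\end{equation}

The choice $g_{kl}=1$ gives two more estimates. Here $\Gamma_{kl}=m_k+m_l\ge2$
and $\Phi(u)\le N\|u\|_1$. By \eqref{gap}, $\TV(u)\le2\sum_sJ_{T_s}$. Next apply
\eqref{flux} to $T_{s-1}$ and $T_s$ with $\lambda=\hat u_{k_s}$. Every arc
$(i,j)$ with $i\in C_{k_s}$ and $j\notin C_{k_s}$ crosses one of these two
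cuts, so $\sum_{i\in C_{k_s}}|(Lu)_i|\le J_{T_{s-1}}+J_{T_s}$. Integrating
\eqref{decay} therefore yields
\begin{equation}\label{two}
\int_0^\infty\TV(u)\,dt\le N\|u(0)\|_1,\qquad
\int_0^\infty\sum_km_k\sum_{i\in C_k}|(Lu)_i|\,dt\le N\|u(0)\|_1 .
\end{equation}

\smallskip\noindent\emph{Step 4: Contracting the highly connected parts.}
Put $h=N^{2/3}$. Start with a single part. As long as some part can be divided
into two nonempty sets joined by fewer than $h$ arcs, counting both directions,
divide it. There are fewer than $N$ divisions, so the final partition has
$\sum_k|\partial C_k|\le2hN$. List its parts in decreasing order of size, and
let $C_1,\dots,C_p$ be those with more than one agent. For $k\le p$ we have
$m_k\ge h/2$, since no single agent can be split off.

Let $\eta=v-\Pi v$, which vanishes outside $C_1\cup\dots\cup C_p$. Every level
strictly between the extreme values of $v$ on a part is crossed by at least $h$
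arcs, so $\|\eta\|_\infty\le\TV(v)/h$. Similarly,
$\|v\|_\infty\le\osc v\le\TV(v)/2$. The first estimate in \eqref{two}, applied
to $W^T$ and the partition into single agents, gives
\begin{equation}\label{veta}
\int_0^\infty\|v\|_\infty\,dt\le N,\qquad
\int_0^\infty\|\eta\|_\infty\,dt\le\frac{2N}h .
\end{equation}
Let $\hat v_k$ be the mean of $v$ on $C_k$. By \eqref{thrust} and
$\|R\|_1\le N^2$,
\begin{equation}\label{split}
|\langle v,R\rangle|\le\frac38\sum_{k\le p}m_k^2|\hat v_k|
+2hN\|v\|_\infty+N^2\|\eta\|_\infty .
\end{equation}

Fix $k\le p$, and let $u$ solve \eqref{contracted} with $u(0)=1_{C_k}/m_k$.
Differentiating $\langle v(s),u(t-s)\rangle$ with respect to $s$ shows that
\[
\hat v_k(t)=u_{i_0}(t)-u_{j_0}(t)-\int_0^t\langle\eta(s),Lu(t-s)\rangle\,ds .
\]
By the second estimate in \eqref{two}, the sum of $|(Lu)_i|$ over
$i\in C_1\cup\dots\cup C_p$ has time integral at most $2N/h$. Using
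\eqref{veta} to bound the convolution, we obtain
\begin{equation}\label{compare}
\int_0^\infty|\hat v_k|\,dt\le\int_0^\infty\osc u\,dt+\frac{4N^2}{h^2}.
\end{equation}

\smallskip\noindent\emph{Step 5: Choosing the weights.}
Put $\theta_k=1$ for $k>p$. For $k=p,\dots,1$ define $\theta_k$ by
\begin{equation}\label{theta}
\theta_k\sum_{q\ge k}m_q=\sum_{q>k}m_q\theta_q,
\qquad\text{equivalently}\qquad
m_k\theta_k=\sum_{q>k}m_q(\theta_q-\theta_k).
\end{equation}
These numbers are nonnegative and nondecreasing in $k$. Indeed $\theta_p\le1$,
and for $k<p$,
\[
\theta_k=\theta_{k+1}\,\frac{m_{k+1}+\sum_{q>k}m_q}{m_k+\sum_{q>k}m_q}
\le\theta_{k+1}.
\]
Now take
\[
g_{kl}=\tfrac12\min(\theta_k,\theta_l)+2/h .
\]
If $k,l>p$, then $\Gamma_{kl}=2g_{kl}\ge1$. If $k\le p$ and $k<l$, then
\eqref{theta} gives
\[
\sum_{q\ne k,l}m_q|g_{kq}-g_{lq}|\le\tfrac12\sum_{q>k}m_q(\theta_q-\theta_k)
=\tfrac12m_k\theta_k ,
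\]
so $\Gamma_{kl}\ge2m_k/h\ge1$. Thus \eqref{osc} applies, and \eqref{compare}
becomes
\[
\int_0^\infty|\hat v_k|\,dt\le I_k+\frac{2N}h+\frac{4N^2}{h^2},\qquad
I_k=\frac12\sum_{l\ne k}m_l\min(\theta_k,\theta_l).
\]
If no part is a single agent, all $\theta_k$ and $I_k$ vanish. Otherwise Lemma
\ref{ineq} with $\alpha_k=m_k/N$ gives $\sum_{k\le p}m_k^2I_k=N^3S\le N^3/27$.
By \eqref{veta} and \eqref{split}, the integral in \eqref{duhamel} is at most
\[
\frac38\Big(\frac{N^3}{27}+\frac{2N^3}h+\frac{4N^4}{h^2}\Big)
+2hN^2+\frac{2N^3}h\le\frac{N^3}{72}+7N^{8/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{ineq}]
To the list $(\alpha_k)$ we attach, besides $S$, the numbers
$\omega=\gamma+\sum_k\alpha_k\theta_k$ and $Q=\sum_k\alpha_k^2$. The empty list
has $(\omega,Q,S)=(1,0,0)$. Remove $z=\alpha_1$, divide the other entries and
$\gamma$ by $1-z$, and mark the quantities of the new list by primes. The
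remaining $\theta_k$ do not change and $\theta_1=(1-z)\omega'$, so
\begin{equation}\label{rec}
\begin{gathered}
\omega=(1-z^2)\omega',\qquad Q=z^2+(1-z)^2Q',\\
S=(1-z)^3S'+\tfrac12\omega'z(1-z)^2\big(z+(1-z)Q'\big).
\end{gathered}
\end{equation}
By induction, $0<\omega\le1-Q$.

\smallskip\noindent\emph{Step 1: An auxiliary inequality.}
We claim that for every list, every real $K$ and $0<B\le4$,
\begin{equation}\label{tail}
G(K,B):=\Big(K-\frac B2\Big)Q+\frac{BS-1}\omega+1\le\frac{(K-1)_+^3}{4B^2}.
\end{equation}
For the empty list $G=0$. With $\zeta=(1-z)^2(1-z^2)$, the recursion
\eqref{rec} gives
\[
G(K,B)=z^2\Big(K-1-\frac{Bz}{1+z}-\frac{z^2}{1-z^2}\Big)
+\frac{G'\big(\zeta K,(1-z)^3B\big)}{1-z^2}.
\]
Put
\[
\kappa=\frac{K-1}B,\qquad U=\frac z{1+z}+\frac{z^2}{4(1-z^2)},\qquad
V=\frac{z(1+z)}2 .
\]
By induction, the term containing $G'$ is at most $(K-1/\zeta)_+^3/(4B^2)$.
Also $1/\zeta\ge1+2z+2z^2\ge1+BV$. Hence
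$G\le Bz^2(\kappa-U)+\frac B4(\kappa-V)_+^3$, and it suffices to show
\begin{equation}\label{cubic}
4z^2(\kappa-U)+(\kappa-V)_+^3\le\kappa_+^3 .
\end{equation}
A direct calculation gives
\[
V\Big(U-\frac V2\Big)-\frac{z^2}3=\frac{z^2(3z^3+3z^2-4z+1)}{24(1-z)}\ge0,
\]
because the cubic equals $3z(z-\frac12)^2+(6z^2-\frac{19}4z+1)$, and the last
quadratic has negative discriminant. If $\kappa\ge V$, it follows that
\[
\kappa^3-(\kappa-V)^3\ge3V\Big(\kappa-\frac V2\Big)^2
\ge4z^2\Big(\kappa-\frac V2-\frac{z^2}{3V}\Big)\ge4z^2(\kappa-U).
\]
If $\kappa<V$, we use $U^2/2\ge V(U-V/2)\ge z^2/3$ to get
$4z^2\kappa-\kappa_+^3\le16z^3/(3\sqrt3)\le4z^2U$. This proves \eqref{cubic}
and \eqref{tail}.

\smallskip\noindent\emph{Step 2: The two largest entries.}
We prove the lemma by induction on $p$. For $p=1$ we have
$S=z^2(1-z)^2/2\le1/32$. For $p\ge2$, put $\alpha=\alpha_1$, $\beta=\alpha_2$
and $\mu=1-\alpha-\beta$. Mark the quantities of the list
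$(\alpha_3/\mu,\dots,\alpha_p/\mu)$ by stars. Applying \eqref{rec} twice gives
\begin{equation}\label{head}
27S=\omega_*(P+HQ_*)+BS_*,
\end{equation}
where $B=27\mu^3$ and
\[
P=\frac{27}2\mu^2(1-\mu)^2-27\mu(2\mu-1)\alpha\beta,\qquad
H=\frac B2\Big(1-\mu+\frac{2\alpha\beta}{1-\alpha}\Big).
\]
With $\beta=0$, the same formula describes a list in which a single entry
$1-\mu$ precedes the starred entries multiplied by $\mu$. We will also use
\begin{equation}\label{ab}
\frac{\alpha\beta}{1-\alpha}=1+\mu-(1-\alpha)-\frac\mu{1-\alpha}
\le(1-\sqrt\mu)^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: The case $\mu\le1/2$.}
Put $K=H+B/2$. By \eqref{head}, $27S\le1$ is equivalent to $G_*(K,B)\le1-P$.
Write $\nu=3\mu\le3/2$ and $d=\alpha-\beta$, so that $B=\nu^3<4$. By
\eqref{tail}, it suffices to prove
\begin{equation}\label{goal}
(K-1)_+^3\le4B^2(1-P)=\nu^6\big[(4-\nu)(\nu-1)^2+3\nu(3-2\nu)d^2\big].
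\end{equation}
We may assume $K>1$. The value of $K$ at $d=0$ is
\[
K_0=\frac{\nu^3(9-\nu)}{2(3+\nu)}
=1+(\nu-1)\Big(2\nu+\frac58\Big)-\frac{(\nu-1)^2(\nu-\frac32)^2}{2(3+\nu)} .
\]
With $d_0=(1-\mu)^2/(1+\mu)$ we have
\[
K-K_0=\frac B2\cdot\frac{d(d_0-d)}{1+\mu-d}
\le\frac{27}2\,\mu^2(1-\mu)^2\,\frac{\mu}{(1+\mu)^2}\,d\le\frac d4 .
\]
Moreover, \eqref{ab} gives
\[
K-K_0\le\frac B2\cdot\frac{(1-\sqrt\mu)^4}{1+\mu}
\le\frac{27}2\Big(\frac35\Big)^6\Big(\frac25\Big)^4<\frac1{60}.
\]
Therefore
\begin{equation}\label{K}
0<K-1\le(\nu-1)\big(2\nu+\tfrac58\big)+\min\big(\tfrac d4,\tfrac1{60}\big).
\end{equation}
In particular $\nu>0.99$.

Suppose that $\nu\le1.1$. Then $K-1<0.3$ and $K-1\le2.825\,|\nu-1|+d/4$. By the
Cauchy--Schwarz inequality, $(K-1)^3\le2.42\,[(\nu-1)^2+d^2]$. The right side
of \eqref{goal} is at least $0.94\cdot2.64\,[(\nu-1)^2+d^2]$, and
$0.94\cdot2.64>2.48$. So \eqref{goal} holds.

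Suppose that $1.1\le\nu\le1.5$. By \eqref{K}, $K-1\le(\nu-1)\chi(\nu)$, where
$\chi(\nu)=2\nu+\frac58+\frac1{60(\nu-1)}$ is convex. Since $\chi(1.1)<3$ and
$\chi(1.5)<3.7$, it lies below the concave function $(23\nu^2)^{1/3}$ at both
endpoints, and hence on the whole interval. The arithmetic--geometric mean
inequality gives $\nu^4\ge\frac{256}{27}(\nu-1)$, so
$\nu^4(4-\nu)\ge23(\nu-1)$. Thus
\[
(K-1)^3\le23\nu^2(\nu-1)^3\le\nu^6(4-\nu)(\nu-1)^2,
\]
and \eqref{goal} holds again.

\smallskip\noindent\emph{Step 4: The case $\mu>1/2$.}
Put $x=2\mu-1$. By \eqref{head}, replacing $\alpha,\beta$ by the single entry
$\alpha+\beta$ subtracts from $27S$ the amount $27\mu\omega_*\Delta$, where
\[
\Delta=\frac{\alpha\beta}{1-\alpha}\big(\mu^2Q_*-x(1-\alpha)\big).
\]
If $\Delta\le0$, the induction hypothesis finishes the proof. Assume
$\Delta>0$. Since $\mu^2Q_*\le\beta\mu$ and $\beta\le(1-\mu)/2$,
\[
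2\mu-1<\frac{\beta\mu}{\mu+\beta}\le\frac{\mu(1-\mu)}{1+\mu}.
\]
Thus $3\mu^2<1$ and $0<x<0.155$. By \eqref{ab} and $\mu>1/2$, we also have
\[
\Delta\le0.35\,(1-\mu)^2(\mu^2Q_*-x\mu).
\]

Consider the list consisting of $1/3$ followed by the starred entries
multiplied by $2/3$. It has $p-1$ entries, and it is nonincreasing because
$\beta\le\mu/2$. The induction hypothesis and \eqref{head} give
\[
\omega_*\big(\tfrac23+\tfrac43Q_*\big)+8S_*\le1 .
\]
Substitute the last two bounds, for $\Delta$ and $S_*$, in \eqref{head}. With
$E=(1+x)^3$, the result is
\[
32S\le\omega_*(X+YQ_*)+E/2,
\]
where, for $0\le x\le0.155$,
\begin{align*}
X&=(1-x^2)^2(1-0.7x)-E/3\le\tfrac23-1.7x-2.5x^2\le0.676-2x,\\
Y&=E\big(\tfrac{41}{60}-1.7x+0.35x^2\big)\le\tfrac{41}{60}(1+x)^3(1-2.4x)<0.7 .
\end{align*}
(The last product is largest at $x=1/16$.) Since $\omega_*\le1-Q_*$,
\[
32S\le(1-Q_*)(0.676-2x+0.7Q_*)+\frac E2
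\le\frac{(1.376-2x)^2}{2.8}+\frac{(1+x)^3}2 .
\]
The right side is convex in $x$ and is less than $1.18$ at $x=0$ and at
$x=0.155$. As $1.18<32/27$, the proof is complete.
\end{proof}

\begin{corollary}
Fix $n\ge1$ and $a,b>0$, and take suprema over all $W$ and $f$ satisfying
Assumptions 1 and 2. As $N\to\infty$,
\[
\sup D(W,f)=\frac{bN^3}{72a}\big(1+O(N^{-1/3})\big).
\]
The supremum of the size $\rho$ in \eqref{old}, taken also over all solutions,
is $\Theta(bN^{7/2}/a)$.
\end{corollary}

\begin{proof}
The first statement combines Theorems \ref{lower} and \ref{upper}. For the
second, $\rho\le\sqrt N\,D(W,f)$. Conversely, in Theorem \ref{lower} all $4k$
motor agents are at distance at least $b(N-11)^3/(144a)$ from the center.
\end{proof}

\begin{remark}
The network of Theorem \ref{lower} has $M=\Theta(N^2)$. A test vector that is
linear on the path and constant on each motor with its hub shows that
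$\lambda_2=O(N^{-2})$. So on this network the right side of \eqref{old} is at
least of order $bN^4/a$.
\end{remark}

\section{Extensions}

In Theorem \ref{lower} the repulsion was adapted to the network. We now show
that cubic growth also occurs for the fixed function used in \cite{GP1,PKU},
\begin{equation}\label{gauss}
f(y)=-y\big(a-b_0e^{-\|y\|^2/c}\big),\qquad b_0>a>0,\quad c>0 .
\end{equation}
It satisfies Assumption 2 with $b=b_0\sqrt{c/(2e)}$. Let $s>0$ be the unique
solution of $b_0(e^{-s}+2e^{-4s})=3a$, and put
\[
y_0=\sqrt{cs},\qquad v_0=y_0(b_0e^{-s}-a)>0 .
\]

\begin{theorem}\label{gaussian}
Fix $f$ as in \eqref{gauss} and $n\ge1$. As $N\to\infty$, the maximum over
matrices satisfying Assumption 1 obeys
\[
\Big(\frac{v_0}{81a}-o(1)\Big)N^3\le\max_WD(W,f)
\le\Big(\frac b{72a}+o(1)\Big)N^3 .
\]
The lower bound is achieved by collinear solutions in which no two agents ever
meet.
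\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{upper}. For the lower bound take
$n=1$. The choice of $s$ gives $f(y_0)=f(-2y_0)=v_0$, and
\[
f'(y_0)=\tfrac23b_0e^{-s}(1-3s-e^{-3s})<0,\qquad
f'(2y_0)<b_0e^{-4s}-a<0 .
\]
Put $k=\lfloor N/9\rfloor$. A motor now consists of three groups of $k$ agents,
and each agent of group $j$ reacts to all agents of group $j-1$ modulo $3$.
Attach two motors to a path of $N-6k$ agents as before.

Place the groups at offsets $\xi_1=kv/a$, $\xi_2=\xi_1+y_1$ and
$\xi_3=\xi_2+y_2$ from the hub. They are at rest if
\[
f(\xi_j-\xi_{j-1})+f(\xi_j)/k=0,\qquad j=1,2,3 .
\]
As $k\to\infty$, the left sides converge in $C^1$, near
$(y_1,y_2,v)=(y_0,y_0,v_0)$, to
\[
\big(f(-y_1-y_2)-v,\ f(y_1)-v,\ f(y_2)-v\big).
\]
This map vanishes at $(y_0,y_0,v_0)$, and its Jacobian determinant there is
$-f'(y_0)\,[f'(y_0)+2f'(2y_0)]\ne0$. A nondegenerate zero persists under small
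$C^1$ perturbations. So for large $k$ there is a solution, and it tends to
$(y_0,y_0,v_0)$.

The motor pulls its hub with force $-k\sum_jf(\xi_j)=(3v_0+o(1))k^2$. Choose
the path spacing $F>0$ so that $-f(F)$ equals this force, and reflect the motor
at the other hub. This gives an equilibrium with $F=(3v_0/a+o(1))k^2$ and
diameter at least
\[
F\,(N-6k-1)=\Big(\frac{v_0}{81a}+o(1)\Big)N^3 .
\]

For large $k$ we have $f'<0$ on every arc. The linearization is therefore minus
the Laplacian of a strongly connected digraph with positive weights, and the
equilibrium is locally exponentially stable modulo translations. Start near it
with distinct positions. Two agents of the same group solve the same scalar
equation, driven by the other agents, so by uniqueness they never meet. All
other pairs stay apart by stability.
\end{proof}

\section{Numerical Examples}

For $a=b=1$ and $N=18$, the motor of Theorem \ref{lower} has
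\[
\xi=\tfrac1{72}(83,\,94,\,107,\,115,\,122,\,127).
\]
One checks that $3\xi_i-\xi_{i-1}-\xi_{i-2}$ takes the required values
$0,1,2,2,2,2$. The short arcs have length at most $24/72$, the other motor arcs
have length at least $33/72$, and $\tau=27/72$. The six path agents have
spacing $9$, and the diameter is $45+127/36\approx48.5$. By Remark 2, a
reciprocal equilibrium of $18$ agents has diameter at most $17$.

The simulations in \cite{PKU} use \eqref{gauss} with $a=1$, $b_0=20$ and
$c=0.2$. For these values $y_0\approx0.617$, $v_0\approx1.222$ and
$b\approx3.836$. By Theorem \ref{gaussian}, the worst ultimate diameter under
Assumption 1 lies between $0.015N^3$ and $0.054N^3$ for all sufficiently large
$N$.

\section{Conclusions}

For connected balanced swarms with unit weights, linear attraction and bounded
repulsion, the best possible bound on the ultimate diameter is asymptotic to
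$bN^3/(72a)$. To leading order, no motion in any dimension does better than a
stationary chain stretched by two motors. For a fixed Gaussian function we have
determined the order $N^3$ but not the constant. The stability of our examples
is proved only along their line. We leave open whether the constant $1/72$ can
be reached from an open set of initial states when $n\ge2$.

\begin{thebibliography}{99}

\bibitem{GP1} V. Gazi and K. M. Passino, Stability analysis of swarms,
\emph{IEEE Trans. Automat. Control} 48 (2003), 692--697.

\bibitem{GP2} V. Gazi and K. M. Passino, A class of attractions/repulsion
functions for stable swarm aggregations, \emph{Int. J. Control} 77 (2004),
1567--1579.

\bibitem{CWC} T. Chu, L. Wang and T. Chen, Self-organized motion in a class of
anisotropic swarms: convergence vs oscillation, \emph{Proc. American Control
Conference}, 2005.

\bibitem{PKU} P. K. U. Swarm (L. Wang, T. Chu, S. Mu, H. Shi and B. Liu),
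Swarming behavior of multi-agent systems, arXiv:math/0405405.

\bibitem{Wang} L. Wang et al., Aggregation of foraging swarms,
arXiv:q-bio/0406028.

\bibitem{Li} W. Li, Stability analysis of swarms with general topology,
\emph{IEEE Trans. Syst. Man Cybern. B} 38 (2008), 1084--1097.

\bibitem{Mou} S. Mou, A. S. Morse, M. A. Belabbas, Z. Sun and B. D. O.
Anderson, Undirected rigid formations are problematic, arXiv:1503.00812.

\bibitem{GJC} H. Garcia de Marina, B. Jayawardhana and M. Cao, Distributed
rotational and translational maneuvering of rigid formations and their
applications, arXiv:1604.07849.

\bibitem{HMSSY} H. Huang, J. Ma, A. Shapira, B. Sudakov and R. Yuster, Large
feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian
digraphs, arXiv:1202.2602.

\bibitem{BW} G. Brightwell and P. Winkler, Maximum hitting time for random
walks on graphs, \emph{Random Structures Algorithms} 1 (1990), 263--276.

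\bibitem{ACTT} S. G. Aksoy, F. Chung, M. Tait and J. Tobin, The maximum
relaxation time of a random walk, \emph{Adv. Appl. Math.} 101 (2018), 1--14.

\bibitem{BPS} L. Boczkowski, Y. Peres and P. Sousi, Sensitivity of mixing times
in Eulerian digraphs, arXiv:1603.05639.

\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of
type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans.
Automat. Control} 58 (2013), 214--218.

\bibitem{Chen} X. Chen, Swarm aggregation under fading attractions,
arXiv:1412.6952.

\end{thebibliography}

\end{document}
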